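# MULTIPLIERS ON THE MINIMAL FACE FOR THE ABSTRACT CONVEX PROGRAM WITH INFINITE DIMENSIONAL RANGE

Claude

*Autonomous unpublished manuscript*

## Abstract

Borwein and Wolkowicz showed that if the convex cone $S$ is finite dimensional, then a convex program

$$(P)\qquad \mu=\inf\{p(x): g(x)\in -S,\ x\in\Omega\}$$

with finite value has a Lagrange multiplier relative to the minimal face of $S$, with no constraint qualification. We show that their theorem holds in every real vector space if the multiplier need only be linear, and we determine when more can be asked. In a metrizable locally convex space we characterize the convex cones for which every program has a continuous multiplier. For a closed cone in a Fréchet space this happens exactly when every order interval has closed span, and linear programs in one variable decide the matter. Closed cones in Fréchet spaces also obey a dichotomy. Either every multiplier is, on each separable set, the limit of a sequence of positive continuous functionals, or some program with continuous linear data and compact $\Omega$ has no Borel multiplier.

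2020 *Mathematics subject classification*: primary 90 C 25; secondary 90 C 48, 46 A 40.

*Keywords*: abstract convex programming, Lagrange multipliers, facial reduction, order intervals, automatic continuity, first Baire class.

## 1. Introduction

This paper examines how far the hypothesis of finite dimensional range can be removed from the multiplier theorem of Borwein and Wolkowicz (1981, Theorem 4.1). Let $S^f$ be the smallest face of $S$ containing $-g(x)$ for every feasible $x$. Their theorem supplies a functional $\lambda$, non-negative on $S^f$, with $p+\lambda g\geqslant\mu$ on $\Omega\cap g^{-1}(S^f-S)$. Their Remark 4.1(ii) adds that, when $S$ is closed, $\lambda$ may be replaced by the limit of a sequence of functionals non-negative on all of $S$.

The finite dimensional theory has since been developed by Pataki (2013), Liu and Pataki (2018), Scott (2025) and others. Infinite dimensional ranges were treated by Craven and Zlobec (1980) and Borwein and Wolkowicz (1982), and partially finite programs by Lewis (1994). Two further kinds of result are available in infinite dimensions. The first obtains a multiplier from a generalized interiority condition on the particular program, see Robinson (1976), Gowda and Teboulle (1990) and Zălinescu (2002). The second needs no qualification, but assumes semicontinuous data and gives a net or sequence of functionals which need not converge, see Thibault (1997) and Jeyakumar and others (2003). We know of no earlier characterization of the cones for which either conclusion of Borwein and Wolkowicz is valid. Our main results, Theorems 5.1, 5.2 and 6.1, give such characterizations.

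Section two fixes notation and lists the results we quote. Section three contains three lemmas on faces. In section four we obtain a linear multiplier for an arbitrary convex cone. In section five we characterize the cones in metrizable locally convex spaces which always admit continuous multipliers. We also show that, for any other closed cone in a Fréchet space, a linear program in two variables has an infinite duality gap even after reduction to $S^f$. Section six proves the dichotomy between sequential and non-Borel multipliers, again for closed cones in Fréchet spaces. Section seven gives examples of each behaviour and an application to infinite product orderings.

The original proof finds a Slater point relative to $S^f$, and in infinite dimensions there may be none. We use instead the fact that each direction in $S^f-S^f$ is dominated by some feasible slack. Existence is then a short application of the Hahn–Banach theorem. Most of the work concerns the regularity of the multiplier, which is governed by the order intervals of $S$.

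## 2. Preliminaries

Let $X$ and $Y$ be real vector spaces, and let $S\subset Y$ be a convex cone containing $0$. It need not be closed or pointed. Write $y\leqslant z$ when $z-y\in S$, and $[y,z]=\{w:y\leqslant w\leqslant z\}$. We study

$$(P)\qquad \mu=\inf\{p(x):x\in A\},\qquad A=\{x\in\Omega:g(x)\leqslant 0\},\tag{2.1}$$

where $\Omega\subset X$ is convex, $p:\Omega\to\mathbf R\cup\{+\infty\}$ is convex, and $g:\Omega\to Y$ satisfies

$$g(tx_1+(1-t)x_2)\leqslant tg(x_1)+(1-t)g(x_2),\qquad x_1,x_2\in\Omega,\quad 0\leqslant t\leqslant1.\tag{2.2}$$

A constraint taking the value $+\infty$ is accommodated by intersecting $\Omega$ with its domain. We call $(P)$ a *program over $S$* if $A\neq\emptyset$, $p$ is finite on $A$, and $\mu$ is finite. These are the assumptions of Borwein and Wolkowicz (1981). In particular, no continuity is required of $p$ or $g$.

For a convex cone $K$, let $K^\#$ be the set of all linear functionals on $K-K$ which are non-negative on $K$. When $Y$ is a separated locally convex space with continuous dual $Y^*$, put

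$$K^+=\{\phi\in Y^*:\phi y\geqslant0\text{ for all }y\in K\},$$

and let $\operatorname{ri}K$ be the interior of $K$ in $K-K$. By the Hahn–Banach theorem, the continuous members of $K^\#$ are the restrictions of the members of $K^+$. A *Fréchet space* is a complete metrizable locally convex space.

We quote four results.

**(F1)** A metrizable locally convex space $Z$ carries its Mackey topology, Schaefer (1971, IV.3.4). Hence every convex $\sigma(Z^*,Z)$-compact set containing $0$ is equicontinuous.

**(F2)** If a real function $f$ on a Polish space is not of the first Baire class, there are a non-empty closed set $D$ and numbers $\alpha<\beta$ such that $D\cap\{f<\alpha\}$ and $D\cap\{f>\beta\}$ are both dense in $D$. This is a form of Baire's theorem, see Rosenthal (1977).

**(F3)** Let $\Phi$ be a set of real functions on a Polish space whose pointwise closure is compact and consists of functions of the first Baire class. Then every sequence in $\Phi$ has a pointwise convergent subsequence, and every member of the closure is the pointwise limit of a sequence in $\Phi$. See Rosenthal (1977) and Bourgain and others (1978).

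**(F4)** An analytic subset of $\{0,1\}^{\mathbf N}$ which is invariant under changes of finitely many coordinates is meagre or comeagre. This is the topological zero-one law, applied to a set with the Baire property, Kechris (1995).

## 3. Faces and order intervals

DEFINITION 3.1. (a) A non-empty convex subcone $K$ of $S$ is a *face* if $0\leqslant s\leqslant k$ and $k\in K$ imply $s\in K$.

(b) For $e$ in $S$ let

$$S_e=\bigcup_{k>0}k[0,e],\qquad Y_e=S_e-S_e=\bigcup_{k>0}k[-e,e].\tag{3.1}$$

Thus $S_e$ is the smallest face containing $e$. Faces of this form are called *principal*.

(c) For a program over $S$, let $S^f$ be the smallest face containing $-g(A)$, and put

$$L=S^f-S^f,\qquad A^f=\Omega\cap g^{-1}(S^f-S).\tag{3.2}$$

Every face $K$ satisfies $(K-K)\cap S=K$, and a directed union of faces is a face. Part (b) of the next lemma extends Proposition 4.1(a) of Borwein and Wolkowicz (1981).

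LEMMA 3.1. *For every program over $S$,*

(a) *$S^f$ is the directed union of the faces $S_{-g(a)}$, $a\in A$;*

(b) *$g(A^f)\subset L$.*

PROOF. (a) If $a,b\in A$ and $c=\frac12(a+b)$, then $c\in A$ and $-g(a)-g(b)\leqslant-2g(c)$. The union is therefore directed. It is a face, and it lies between $-g(A)$ and $S^f$.

(b) Let $x\in\Omega$ and $g(x)\leqslant s\in S^f$. Choose $a\in A$ and $k>0$ with $s\leqslant-kg(a)$, and put $x'=(x+ka)/(1+k)$. Then

$$(1+k)g(x')\leqslant g(x)+kg(a)\leqslant0.$$

Hence $x'\in A$ and $0\leqslant s-g(x)\leqslant s-(1+k)g(x')\in S^f$. It follows that $s-g(x)\in S^f$. ∎

The remaining two lemmas describe what can go wrong in infinite dimensions.

LEMMA 3.2. *Let $S$ be a closed cone in a Fréchet space, with a face which is not principal. Then there are $u_n\in S$ and $\phi_n\in S^+$ such that $y_E=\sum_{n\in E}u_n$ converges for every $E\subset\mathbf N$ and, with $e=y_{\mathbf N}$,*

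$$y_E\in[0,e],\qquad \phi_ne\leqslant\tfrac54,\qquad \phi_ny_E\geqslant1\ \ (n\in E),\qquad \phi_ny_E\leqslant\tfrac14\ \ (n\notin E).\tag{3.3}$$

PROOF. Let $K$ be such a face, and fix a complete invariant metric. Suppose $u_j\in K$ and $\phi_j$ have been chosen for $j<n$, and let $w=\sum_{j<n}u_j$. Take $u_n\in K\setminus S_w$. After scaling, $u_n$ is within distance $2^{-n}$ of $0$, and $\phi_ju_n\leqslant2^{-n}/8$ for $j<n$.

Since $8w-u_n\notin S$ and $S$ is closed, some $\phi_n\in S^+$ has $8\phi_nw<\phi_nu_n$. Normalize so that $\phi_nu_n=1$. Every subseries of $\sum u_n$ converges, and $\sum_{j\neq n}\phi_nu_j\leqslant\frac14$. This gives (3.3). ∎

The sets $N_k$ in the next proof are of the kind used by Phelps (1972) to study support points.

LEMMA 3.3. *Let $S$ be a closed cone in a Fréchet space, and let $e\in S$ be such that $Y_e$ is not closed. Then some $y\in S_e$ satisfies*

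$$e\notin S_y,\qquad \phi y>0\ \text{ whenever }\phi\in(S_e)^+\text{ and }\phi e>0.\tag{3.4}$$

PROOF. The set $B=[-e,e]$ is closed, convex and symmetric. Its gauge $|\cdot|_e$ is a seminorm on $Y_e$ with closed unit ball $B$. If $U\cap Y_e\subset B$ for an open neighbourhood $U$ of $0$, then $U\cap\overline{Y_e}\subset B$, which would make $Y_e$ closed. So $B$ is not a neighbourhood of $0$ in $Y_e$, and there are $z_n\in Y_e$ with $z_n\to0$ and $|z_n|_e>2$.

For $k\geqslant2$ the closed set $M_k=(1-1/k)B$ is nowhere dense in $B$. Indeed, if $b\in M_k$ then $|b+z_n|_e>1$, so $|b+t_nz_n|_e=1$ for some $t_n\in(0,1)$. These points lie in $B\setminus M_k$ and tend to $b$.

Let $(U_k)$ be a base of neighbourhoods of $0$, and put

$$\Phi_k=\{\phi\in(S_e)^+:\phi e=1,\ |\phi|\leqslant1\text{ on }U_k\},$$

$$N_k=\{b\in B:|\phi b|=1\text{ for some }\phi\in\Phi_k\}.$$

As $\Phi_k$ is equicontinuous and weak star compact, $N_k$ is closed. Members of $\Phi_k$ satisfy $|\phi|\leqslant1$ on $B$, so $tb\notin N_k$ for $b\in B$ and $0<t<1$. Thus $N_k$ is nowhere dense in $B$.

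By Baire's category theorem, some $b\in B$ lies in no $M_k$ and no $N_k$. Both $e+b$ and $e-b$ then belong to $S_e$ and have the second property in (3.4). If $e$ belonged to both $S_{e+b}$ and $S_{e-b}$, we would have $e\pm b\geqslant\varepsilon e$ for some $\varepsilon\in(0,1)$. This would give $|b|_e\leqslant1-\varepsilon$, whereas $|b|_e=1$. So one of $e\pm b$ serves as $y$. ∎

## 4. A multiplier theorem in arbitrary dimension

DEFINITION 4.1. A *multiplier* for $(P)$ is a functional $\lambda\in(S^f)^\#$ such that

$$p(x)+\lambda g(x)\geqslant\mu\qquad\text{for all }x\in A^f.\tag{4.1}$$

The left side is defined, by Lemma 3.1(b). A continuous multiplier extends to a member of $(S^f)^+$, and (4.1) is then exactly the conclusion of Borwein and Wolkowicz.

THEOREM 4.1. *Let $S$ be a convex cone in a real vector space.*

(a) *Every program over $S$ has a multiplier.*

(b) *A point $a\in A$ is optimal if and only if some $\lambda\in(S^f)^\#$ satisfies*

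$$\lambda g(a)=0,\qquad p(x)+\lambda g(x)\geqslant p(a)\quad\text{for all }x\in A^f.\tag{4.2}$$

*When $a$ is optimal, every multiplier satisfies* (4.2).

PROOF. (a) Define

$$v(y)=\inf\{p(x):x\in\Omega,\ g(x)\leqslant y\},\qquad y\in L.$$

This function is convex, and $v(0)=\mu$. Given $y\in L$, Lemma 3.1(a) provides $a\in A$ and $k>0$ with $kg(a)\leqslant y$. For $0\leqslant t\leqslant1/k$ we then have $g(a)\leqslant ty$, and so $v(ty)\leqslant p(a)<\infty$. Thus $\{v<\infty\}$ is absorbing in $L$. Since $v(0)$ is finite, $v$ never takes the value $-\infty$, and

$$v'(y)=\lim_{t\downarrow0}\frac{v(ty)-\mu}{t}$$

is a real valued sublinear function on $L$ with $v'\leqslant v-\mu$.

Choose a linear $\lambda$ on $L$ with $-\lambda\leqslant v'$. For $s\in S^f$ we have $v(s)\leqslant\mu$, so $\lambda s\geqslant0$. For $x\in A^f$ we have $p(x)\geqslant v(g(x))\geqslant\mu-\lambda g(x)$.

(b) Each $\lambda\in(S^f)^\#$ has $\lambda g\leqslant0$ on $A\subset A^f$, so (4.2) implies optimality. If $p(a)=\mu$, then (4.1) at $a$ forces $\lambda g(a)=0$, and (4.2) follows. ∎

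For closed constraints the multiplier lies in the dual of a Banach space which does not depend on the objective. The proof uses the familiar convex series argument behind the open mapping theorem, see Zălinescu (2002).

COROLLARY 4.1. *Let $X$ and $Y$ be Banach spaces. Suppose that $S$ and $\{(x,y):x\in\Omega,\ g(x)\leqslant y\}$ are closed. Then $L$ has a complete norm, independent of $p$ and at least as strong as that of $Y$, for which every multiplier is continuous. If $L$ is closed in $Y$, every multiplier is continuous for the norm of $Y$.*

PROOF. Fix $a\in A$, and let

$$D=\{s\in S:\|s\|\leqslant1,\ g(x)\leqslant-s\text{ for some }x\in\Omega\text{ with }\|x-a\|\leqslant1\}.$$

Then $0\in D\subset S^f$. If $0\leqslant s\leqslant-kg(x)$ with $x\in A$, then $g(a+t(x-a))\leqslant-ts/k$ for $0\leqslant t\leqslant1$. Hence $D$ generates $S^f$.

Being a projection of a closed bounded convex set, $D$ contains the sum of every convex series of its elements. So does the bounded symmetric set $D-D$, whose gauge is therefore a complete norm on $L$, at least as strong as that of $Y$.

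Let $\lambda\in(S^f)^\#$. If $d_n\in D$ and $\lambda d_n>4^n$, put $d=\sum2^{-n}d_n$. Both $d$ and $d-2^{-n}d_n$ lie in $D$, so $\lambda d>2^n$ for every $n$, which is impossible. Hence $\lambda$ is bounded on $D-D$. The last assertion follows from the open mapping theorem. ∎

## 5. Continuous multipliers

For a face $K$ define

$$\widehat K=\{y\in K-K:\lambda y\geqslant0\text{ for all }\lambda\in K^\#\}.\tag{5.1}$$

This cone contains $K$ and has the same span. If $S$ is closed, separation gives $\widehat K\subset S\cap(K-K)=K$, so that $\widehat K=K$.

THEOREM 5.1. *Let $S$ be a convex cone in a metrizable locally convex space. The following are equivalent.*

(i) *Every program over $S$ has a continuous multiplier.*

(ii) *For every face $K$, all members of $K^\#$ are continuous.*

(iii) *For every face $K$, $\operatorname{ri}\widehat K\neq\emptyset$.*

PROOF. (iii) ⇒ (ii). A linear functional which is non-negative on a non-empty open set is continuous.

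(ii) ⇒ (i) follows from Theorem 4.1.

(i) ⇒ (ii). Given $\lambda\in K^\#$, take $X=\Omega=K-K$, $p=\lambda$ and $g(x)=-x$. Then $A=S^f=K$, $\mu=0$ and $A^f=X$. The only multiplier is $\lambda$ itself.

(ii) ⇒ (iii). Fix a face $K$. We claim that some $e\in K$ has the following property:

$$\text{for each }u\in K\text{ there is }c>0\text{ with }\lambda u\leqslant c\,\lambda e\text{ for all }\lambda\in K^\#.\tag{5.2}$$

Suppose not, and let $(U_n)$ be a decreasing base of neighbourhoods of $0$. Start with $e_1=0$. Given $e_n\in K$, choose $u_n\in K$ at which (5.2) fails for $e_n$. Scaling preserves this failure, so we may take $u_n\in U_n$. There is $\lambda_n\in K^\#$ with

$$\lambda_nu_n=1,\qquad\lambda_ne_n<2^{-n}.$$

Put $e_{n+1}=e_n+u_n$.

The union $K'=\bigcup S_{e_n}$ is a face contained in $K$. If $0\leqslant s\leqslant ke_j$, then $0\leqslant\lambda_ns\leqslant k2^{-n}$ for $n\geqslant j$. Hence $\lambda=\sum\lambda_n$ converges on $K'-K'$ and belongs to $(K')^\#$. But $u_n\in K'$, $u_n\to0$ and $\lambda u_n\geqslant1$. This contradicts (ii), and proves the claim.

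By (5.2) and Tychonoff's theorem, the convex set $\Lambda=\{\lambda\in K^\#:\lambda e\leqslant1\}$ is compact for pointwise convergence on $K-K$. By (ii) and (F1) it is equicontinuous. So there is a neighbourhood $U$ of $0$ in $K-K$ on which $|\lambda|\leqslant1$ for all $\lambda\in\Lambda$.

Apply this to $\lambda/(\lambda e+\varepsilon)$ and let $\varepsilon\downarrow0$. We obtain $|\lambda u|\leqslant\lambda e$ for all $u\in U$ and $\lambda\in K^\#$. Thus $e+U\subset\widehat K$. ∎

Condition (iii) is automatic in finite dimensions, so Theorems 4.1 and 5.1 contain the theorem of Borwein and Wolkowicz. For cones which are not closed, $\widehat K$ cannot be replaced by $K$.

EXAMPLE 5.1. Let $Y$ be the space of finitely supported sequences, with any norm. Let $S$ consist of $0$ and the sequences whose last non-zero term is positive. Every proper face is finite dimensional. Given $y$, a unit vector $u$ beyond its support has $u+ty\in S$ for all real $t$. Hence $S^\#=\{0\}$ and $\widehat S=Y$. Condition (iii) holds, although $\operatorname{ri}S=\emptyset$.

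For closed cones in Fréchet spaces, any failure already appears in very small linear programs. Let

$$d=\sup_{\phi\in(S^f)^+}\ \inf_{x\in A^f}\{p(x)+\phi g(x)\}\tag{5.3}$$

be the value of the restricted dual. Always $d\leqslant\mu$, and a continuous multiplier gives equality with attainment.

THEOREM 5.2. *Let $S$ be a closed convex cone in a Fréchet space. The following are equivalent.*

(i) *Every program over $S$ has a continuous multiplier.*

(ii) *Every program over $S$ with $X=\Omega=\mathbf R$, $p$ linear and $g$ affine has a continuous multiplier.*

(iii) *Every program over $S$ with $X=\Omega=\mathbf R^2$ and $p,g$ linear has $d>-\infty$.*

(iv) *Whenever $K\subsetneq K'$ are faces, some $\phi\in(K')^+$ vanishes on $K$ but not on $K'$.*

(v) *$Y_e$ is closed for every $e\in S$.*

(vi) *$\operatorname{ri}K\neq\emptyset$ for every face $K$.*

PROOF. Theorem 5.1 gives (vi) ⇒ (i), and (i) implies (ii) and (iii).

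(vi) ⇒ (iv). The proper face $K$ misses $\operatorname{ri}K'$. Separate these two sets in $K'-K'$, and extend the functional to $Y$.

Each of (ii), (iii), (iv) ⇒ (v). Suppose that $Y_e$ is not closed, and take $y$ from Lemma 3.3. A member of $(S_e)^+$ which vanishes at $y$ vanishes at $e$, and hence on $S_e$. So (iv) fails for $S_y\subsetneq S_e$. Next consider

$$\inf\{x:-y-xe\in-S\},\tag{5.4}$$

$$\inf\{x_1:-x_1e-x_2y\in-S\}.\tag{5.5}$$

A feasible point of either program with negative objective would give $e\in S_y$. Both therefore have value $0$, attained at the origin. In both, $S^f=S_e$ and $A^f=X$.

A continuous multiplier $\phi$ for (5.4) must have $\phi e=1$ and $\phi y\leqslant0$. For (5.5), the infimum in (5.3) is $-\infty$ unless $\phi e=1$ and $\phi y=0$. Both possibilities are excluded by (3.4), so (ii) and (iii) fail.

(v) ⇒ (vi). The closed convex symmetric set $[-e,e]$ is absorbing in the Fréchet space $Y_e$, so it is a neighbourhood of $0$ there. Hence $e\in\operatorname{ri}S_e$.

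It remains to show that every face is principal. Otherwise take $e$, $u_n$ and $\phi_n$ from Lemma 3.2. Since $u_n\to0$ in $Y_e$, we have $u_n\leqslant e/2$ for large $n$. Then (3.3) gives $1\leqslant\phi_nu_n\leqslant\frac58$, a contradiction. ∎

REMARK 5.1. By (iii), the restricted dual has no gap for any program exactly when it has no gap and is attained for every program. By (iv), these are also the cones in which one can always pass from a face towards a smaller one by exposing with a continuous functional, which is the basic step of facial reduction.

## 6. Sequential multipliers

Throughout this section $S$ is a closed convex cone in a Fréchet space $Y$. A discontinuous multiplier may still be the limit of a sequence in $S^+$. There is just one obstruction.

DEFINITION 6.1. The cone $S$ is *wild* if there are $e\in S$, a compact set $C\subset[-e,e]$ and a sequence $(\phi_n)$ in $S^+$ with $\sup_n\phi_ne<\infty$, such that the map $Ty=(\phi_ny)_{n\geqslant1}$ satisfies

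$$T(C)\supset[-1,1]^{\mathbf N}.\tag{6.1}$$

Otherwise $S$ is *tame*.

The tree construction in part (b) below follows Odell and Rosenthal (1975).

LEMMA 6.1. *Let $e\in S$ and $\lambda\in(S_e)^\#$.*

(a) *$\lambda$ lies in the closure of $\Phi=\{\phi\in S^+:\phi e\leqslant\lambda e+1\}$ for pointwise convergence on $Y_e$.*

(b) *If $S$ is tame, then $\lambda$ is of the first Baire class on every closed separable set $Q\subset[-e,e]$.*

PROOF. (a) If $\lambda$ were outside the pointwise closure of $S^+$, separation would give $y\in Y_e$ with $\lambda y<0$ and $\phi y\geqslant0$ for all $\phi\in S^+$. Then $y\in S\cap Y_e=S_e$, a contradiction. We may restrict to $\Phi$ because the inequality defining it holds in a neighbourhood of $\lambda$.

(b) Suppose not, and take $D\subset Q$ and $\alpha<\beta$ from (F2). Starting from $W_\emptyset=D$, we construct $\phi_n\in\Phi$ and non-empty relatively open sets $W_\tau\subset D$, indexed by finite binary words.

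Suppose the sets with $|\tau|=n-1$ are given. In each choose a point where $\lambda<\alpha$ and a point where $\lambda>\beta$. By (a), some $\phi_n\in\Phi$ satisfies the same inequalities at these finitely many points. By continuity there are $W_{\tau0}$ and $W_{\tau1}$, of diameter at most $2^{-n}$ in a complete metric and with closures in $W_\tau$, such that

$$\phi_n<\alpha\text{ on }W_{\tau0},\qquad\phi_n>\beta\text{ on }W_{\tau1}.$$

Each branch $\sigma\in\{0,1\}^{\mathbf N}$ determines a point $y_\sigma$, which depends continuously on $\sigma$. The closed convex hull $C$ of the points $\pm y_\sigma$ is therefore a compact subset of $[-e,e]$.

Let $(c_n)$ be finitely supported. Take $\sigma_n=1$ exactly when $c_n>0$, and let $\sigma'$ be the complementary branch. With $\delta=(\beta-\alpha)/2$,

$$\sum_nc_n\phi_n\Big(\frac{y_\sigma-y_{\sigma'}}2\Big)\geqslant\delta\sum_n|c_n|.$$

So no continuous functional on $\mathbf R^{\mathbf N}$ strictly separates a point of $[-\delta,\delta]^{\mathbf N}$ from the compact convex set $T(C)$. Replacing $\phi_n$ by $\phi_n/\delta$ gives (6.1), contrary to tameness. ∎

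The last step of the next proof is the classical argument that a finitely additive probability vanishing on finite sets lacks the Baire property, see Christensen (1971).

LEMMA 6.2. *If $S$ is wild, there is a program over $S$ with $X=Y\times\mathbf R$, $\Omega$ compact and $p,g$ continuous and linear, such that $A^f=\Omega$ and $\lambda g$ is not a Borel function on $\Omega$ for any multiplier $\lambda$.*

PROOF. Take $e$, $C$ and $\phi_n$ from Definition 6.1. Enlarging $C$, we may suppose it convex and symmetric, with $e\in C$. Let $c=\sup_n\phi_ne$, and put

$$\Omega=\{(y,r)\in C\times\mathbf R:\ \phi_ny-1/n\leqslant r\leqslant c\text{ for all }n\},$$

$$p(y,r)=r,\qquad g(y,r)=-y.$$

The set $\Omega$ is compact and convex, and contains $C\times\{c\}$. Feasible points have $y\in S$, and so $r\geqslant0$. Since $(0,0)$ and $(e,c)$ are feasible, $\mu=0$, $S^f=S_e$ and $A^f=\Omega$.

Let $\lambda$ be a multiplier. Then $\lambda y\leqslant\sup_n(\phi_ny-1/n)$ on $C$. Replace $y$ by $\pm ty$, divide by $t$ and let $t\downarrow0$. This gives

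$$\liminf_n\phi_ny\leqslant\lambda y\leqslant\limsup_n\phi_ny,\qquad y\in\operatorname{span}C.\tag{6.2}$$

In particular, $\lambda y$ depends only on $Ty$. For $E\subset\mathbf N$ we may therefore define $\nu(E)=\lambda y$, where $y\in C$ and $Ty$ is the indicator of $E$. By (6.2), $\nu$ is a finitely additive probability which vanishes on finite sets.

Suppose that $\lambda g$ is Borel on $\Omega$. Then $\lambda$ is Borel on $C$, so each set

$$\{E:\nu(E)>t\}=T(C\cap\{\lambda>t\})\cap\{0,1\}^{\mathbf N}$$

is analytic. By (F4), $\nu$ equals a constant $\gamma$ on a comeagre set.

For $j=2,3$ and $1\leqslant i\leqslant j$, the map $\tau\mapsto\{n:\tau_n=i\}$ from $\{1,\dots,j\}^{\mathbf N}$ to $\{0,1\}^{\mathbf N}$ is continuous and open. It therefore pulls comeagre sets back to comeagre sets. Hence $\mathbf N$ can be partitioned into $j$ sets of measure $\gamma$. Thus $2\gamma=1=3\gamma$, which is absurd. ∎

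THEOREM 6.1. *Let $S$ be a closed convex cone in a Fréchet space $Y$. The following are equivalent.*

(i) *For every program over $S$, every multiplier $\lambda$ and every separable set $Z\subset L$, some sequence in $S^+$ converges to $\lambda$ pointwise on $Z$.*

(ii) *Every program over $S$ with $X=Y\times\mathbf R$, $\Omega$ compact and $p,g$ continuous and linear has a multiplier $\lambda$ for which $\lambda g$ is Borel on $A^f$.*

(iii) *For every $e\in S$ and every separable $Z\subset[-e,e]$, each sequence in $S^+$ which is bounded at $e$ has a subsequence converging pointwise on $Z$.*

(iv) *$S$ is tame.*

PROOF. (iv) ⇒ (iii). The sequence is pointwise bounded on $Y_e$. Its pointwise closure there is compact and lies in $(S_e)^\#$. Restrict to the Polish space $\overline Z$, and apply Lemma 6.1(b) and (F3).

(iii) ⇒ (iv). If (6.1) holds, no subsequence of $(\phi_n)$ converges pointwise on the separable set $C$.

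(iv) ⇒ (i). We know that (iii) holds. The points $y_E$ of Lemma 3.2 would form a separable set on which no subsequence of $(\phi_n)$ converges. So every face is principal, and $S^f=S_e$ for some $e$.

Let $Q$ be the intersection of $[-e,e]$ with the closed span of $Z$. This is a Polish space, and every point of $Z$ is a multiple of a point of $Q$. The set $\Phi$ of Lemma 6.1(a) has compact pointwise closure in $(S_e)^\#$, and this closure contains $\lambda$. By Lemma 6.1(b) and (F3), a sequence in $\Phi$ converges to $\lambda$ on $Q$, and hence on $Z$.

(i) ⇒ (ii). Take a multiplier from Theorem 4.1, and let $Z=g(A^f)$. Then $\lambda g$ is a pointwise limit of continuous functions on $A^f$.

(ii) ⇒ (iv) is Lemma 6.2. ∎

COROLLARY 6.1. *Let $S$ be a tame closed cone in a separable Fréchet space. For every program over $S$ there is a sequence $(\phi_n)$ in $S^+$, pointwise convergent on $L$, such that*

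$$p(x)+\lim_n\phi_ng(x)\geqslant\mu\qquad\text{for all }x\in A^f,\tag{6.3}$$

*and $\lim_n\phi_ng(a)=0$ at every optimal point $a$.*

PROOF. Combine Theorem 4.1 with Theorem 6.1(i), taking $Z=L$. ∎

REMARK 6.1. Corollary 6.1 involves no topology on $X$ and no closedness of the data. The asymptotic conditions of Thibault (1997) and Jeyakumar and others (2003) do not assert that the limit in (6.3) exists, so they do not conflict with Lemma 6.2.

## 7. Examples and an application

Call a closed cone in a Fréchet space *regular* if it satisfies the conditions of Theorem 5.2. By Theorem 6.1(ii), regular cones are tame. Closed cones thus fall into three classes: regular, tame but not regular, and wild. All three occur in Hilbert space, even among cones with very simple faces.

EXAMPLE 7.1. In $\mathbf R\times\ell_2$ let $C_j=\{(r,z):q_j(z)\leqslant r\}$, where

$$q_0(z)=\|z\|_2,\qquad q_1(z)=\Big(\sum n^2z_n^2\Big)^{1/2},\qquad q_2(z)=\|z\|_2+\sup_nn|z_n|.$$

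Each $q_j$ is lower semicontinuous, and is a strictly convex norm on the subspace where it is finite. So each $C_j$ is closed, and its non-zero proper faces are rays.

(a) $C_0$ spans the whole space, and so is regular.

(b) $C_1$ is not regular, since for $e=(1,0)$ the space $Y_e=\mathbf R\times\{q_1<\infty\}$ is not closed. It is tame. Indeed, Theorem 6.1(iii) is trivial unless $S_e=C_1$. In that case a sequence in $C_1^+$ bounded at $e$ is bounded at $(1,0)$. It is then a bounded sequence of functionals on the Hilbert space $\mathbf R\times\{q_1<\infty\}$, normed using $q_1$, and has a weakly convergent subsequence.

(c) $C_2$ is wild. Take $e=(1,0)$, $\phi_n(r,z)=3(r+nz_n)$ and $C=\{(0,z):|z_n|\leqslant1/(3n)\text{ for all }n\}$.

EXAMPLE 7.2. Let $Y$ be a norm closed space of bounded self-adjoint operators on a Hilbert space, and let $S$ be the cone of its positive semi-definite members. Suppose that every member of $S$ has closed range. Each $e\in S$ then dominates a positive multiple of the projection on its range, so

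$$Y_e=\{y\in Y:y\text{ vanishes on the null space of }e\}.$$

This space is closed, and $S$ is regular. An instance is the space of operators

$$\begin{bmatrix}M&Z^*\\ Z&rI\end{bmatrix}\quad\text{on }\mathbf R^m\oplus H,$$

where $H$ is a real Hilbert space, $M$ is symmetric, $Z:\mathbf R^m\to H$ is linear and $r$ is real. Each such operator differs from a multiple of the identity by an operator of finite rank, and so has closed range.

Condition (v) of Theorem 5.2 also shows that regularity is preserved by finite products, and by inverse images under continuous linear maps between Fréchet spaces.

EXAMPLE 7.3. The union of a strictly increasing sequence of faces is not principal. By Lemma 3.2 and Theorem 6.1, a closed cone with such a sequence is wild. This applies to the positive cone of every infinite dimensional Banach lattice, since that cone contains a disjoint sequence of non-zero elements.

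It also applies to $\{y:\phi_ny\geqslant0\text{ for all }n\}$ whenever $(u_n,\phi_n)$ is an infinite biorthogonal sequence. Every infinite dimensional Fréchet space therefore contains a wild cone. Among Fréchet spaces, finite dimensionality is thus necessary if continuous multipliers are wanted for *every* closed cone.

Even for a wild cone, Theorem 4.1 can have a concrete form. We finish by extending the product decomposition of Borwein and Wolkowicz (1981, section six) to infinitely many factors. The finiteness hypothesis below holds, for example, when an infinite horizon plan is compared with plans differing from it in finitely many periods, and each period enters finitely many constraints.

COROLLARY 7.1. *Consider a program over $S=\prod_{i\in I}S_i$, where $I$ is any set and each $S_i$ is a convex cone in a finite dimensional space. Write $g=(g_i)$, and let $S_i^f$ be the smallest face of $S_i$ containing $-g_i(A)$. Let $a\in A$, and suppose that each $x\in\Omega$ has $g_i(x)=g_i(a)$ for all but finitely many $i$.*

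*Then $a$ is optimal if and only if there are $\lambda_i\in(S_i^f)^+$ with $\lambda_ig_i(a)=0$ for all $i$, such that*

$$p(x)+\sum_{i\in I}\lambda_ig_i(x)\geqslant p(a)\tag{7.1}$$

*whenever $x\in\Omega$ and $g_i(x)\in S_i^f-S_i$ for all $i$. The sum has only finitely many non-zero terms.*

PROOF. Sufficiency follows because $\lambda_ig_i\leqslant0$ on $A$.

Suppose that $a$ is optimal, and take $\lambda$ from (4.2). Let $J_i$ be the embedding of the $i$th factor. As in Lemma 3.1(a), each member of $S_i^f$ is dominated by a multiple of $-g_i(x)$ for some $x\in A$. Hence

$$J_iS_i^f\subset S^f\subset\prod_jS_j^f.$$

Let $\lambda_i$ be a linear extension of $\lambda J_i$ from $S_i^f-S_i^f$. Since $0\leqslant-J_ig_i(a)\leqslant-g(a)$ and $\lambda g(a)=0$, we have $\lambda_ig_i(a)=0$.

Let $x$ be as in (7.1). Then $g(x)$ is dominated by a finite sum of elements of the cones $J_iS_i^f$, so $x\in A^f$. By Lemma 3.1(b), $g_i(x)\in S_i^f-S_i^f$ for each $i$. As $g(x)-g(a)$ is finitely supported,

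$$\lambda g(x)=\lambda\big(g(x)-g(a)\big)=\sum_i\lambda_ig_i(x),$$

and (7.1) follows from (4.2). ∎

## References

J. M. Borwein and H. Wolkowicz (1981), "Characterization of optimality for the abstract convex program with finite dimensional range", *J. Austral. Math. Soc. Ser. A* **30**, 390–411.

J. M. Borwein and H. Wolkowicz (1982), "Characterizations of optimality without constraint qualification for the abstract convex program", *Math. Programming Stud.* **19**, 77–100.

J. Bourgain, D. H. Fremlin and M. Talagrand (1978), "Pointwise compact sets of Baire-measurable functions", *Amer. J. Math.* **100**, 845–886.

J. P. R. Christensen (1971), "Borel structures and a topological zero-one law", *Math. Scand.* **29**, 245–255.

B. D. Craven and S. Zlobec (1980), "Complete characterization of optimality for convex programming in Banach spaces", *Applicable Anal.* **11**, 61–78.

M. S. Gowda and M. Teboulle (1990), "A comparison of constraint qualifications in infinite-dimensional convex programming", *SIAM J. Control Optim.* **28**, 925–935.

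V. Jeyakumar, G. M. Lee and N. Dinh (2003), "New sequential Lagrange multiplier conditions characterizing optimality without constraint qualification for convex programs", *SIAM J. Optim.* **14**, 534–547.

A. S. Kechris (1995), *Classical descriptive set theory* (Springer-Verlag).

A. S. Lewis (1994), "Facial reduction in partially finite convex programming", *Math. Programming* **65**, 123–138.

M. Liu and G. Pataki (2018), "Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming", *Math. Programming* **167**, 435–480.

E. Odell and H. P. Rosenthal (1975), "A double-dual characterization of separable Banach spaces containing $\ell^1$", *Israel J. Math.* **20**, 375–384.

G. Pataki (2013), "Strong duality in conic linear programming: facial reduction and extended duals", arXiv:1301.7717.

R. R. Phelps (1972), "Some topological properties of support points of convex sets", *Israel J. Math.* **13**, 327–336.

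S. M. Robinson (1976), "Regularity and stability for convex multivalued functions", *Math. Oper. Res.* **1**, 130–143.

H. P. Rosenthal (1977), "Point-wise compact subsets of the first Baire class", *Amer. J. Math.* **99**, 362–378.

H. H. Schaefer (1971), *Topological vector spaces* (Springer-Verlag).

M. S. Scott (2025), "Bilateral facial reduction: qualification-free subdifferential calculus and exact duality", arXiv:2510.12244.

L. Thibault (1997), "Sequential convex subdifferential calculus and sequential Lagrange multipliers", *SIAM J. Control Optim.* **35**, 1434–1444.

C. Zălinescu (2002), *Convex analysis in general vector spaces* (World Scientific).
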